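# On the effect of stalled agents in area-constrained formations of hierarchical multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with hierarchical formation shaping in the plane, where each follower descends a potential made of two distance errors and one signed area error. The known conditions on the area gain $K$ rely on the two neighbors of each follower reaching their desired distance. This fails once an agent stalls at a wrong position, and we ask how far the damage then spreads. First, we give a necessary and sufficient condition on $K$ for a follower to have one nondegenerate stable equilibrium, with all others linearly unstable, at every nonzero distance between its neighbors. Second, for $K=4$, arbitrary nondegenerate triangles and any set of stalled agents, almost every trajectory converges and no working agent ends with a flipped triangle. The final distance errors, however large, decay geometrically along the hierarchy. Third, for equilateral formations the threshold for containing a fault is $K=8/5$, whereas the known threshold for global convergence is $3/2$. Between these values, one stalled agent can hold a formation of any size in a scaled mirror image.

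## I. INTRODUCTION

Distance-based formation control lets a group of agents form a prescribed shape without a common coordinate frame (see the survey [1]). Distances cannot tell a triangle from its reflection, so Anderson et al. [2] added a signed area term with a gain $K$ to the usual potential function.

Sugie et al. [3] applied this potential to any number of agents through a hierarchy, in which each follower completes one triangle over two earlier agents. For equilateral triangles, they showed that the follower converges globally if $K>3/2$. Liu et al. [4] gave sufficient conditions for a wider class of triangles, and Cao et al. [5] proved that $K=4$ yields almost global convergence for arbitrary triangles. Then Sugie, Tong, Anderson and Sun [6] showed that, for an isosceles triangle with apex angle $\theta$, global convergence holds exactly when
$$K>K_*:=\tfrac12\cot^2(\theta/2).$$

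However, these results require the base of each triangle to attain its desired length. If one agent breaks down, its followers face three constraints which cannot all be met, and their compromise gives wrong bases to the next layer. The local input-to-state stability used in [4] covers only small errors and gives no bound uniform in the depth. In the different scheme of [7], a change of the first edge rescales the whole formation by design. To our knowledge, it has not been asked whether the area-constrained law confines such a fault.

This paper answers that question for the unmodified control law.

* Theorem 1 characterizes the gains which work for every nonzero base length. For isosceles triangles the condition is $|K-4|<\sqrt3K\sin\theta$.
* Theorem 2, the main result, shows that for $K\le4$ the two distance errors of a follower at the minimum of its potential add up to at most the error of its base. This holds for every nondegenerate triangle and errors of any size, and the bound $4$ is sharp.
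* Theorem 3 deduces almost global convergence, with error bounds independent of the number of agents. With $K=4$ it applies to all nondegenerate triangles.
* Theorem 4 shows that $K>K_*$ alone does not confine a fault.

The error bounds concern the final shape. Transients and collisions are not considered.

## II. PROBLEM SETTING

Consider $n$ agents $\dot p_k=u_k$ with $p_k\in\mathbf R^2$. The edge set $\mathcal E$ is built from the edge $(1,2)$ as follows. Each agent $k\ge3$ selects an existing edge $(i,j)$, called its *base*, and adds the two *legs* $(i,k)$ and $(j,k)$. Let
$$d_{ij}:=\|p_i-p_j\|,\qquad Z_{i,j,k}:=\tfrac12\det[\,p_j-p_i,\ p_k-p_i\,].$$
The desired values $d_{ij}^*$ and $Z^*_{i,j,k}$ come from a configuration whose triangles are nondegenerate. We order each base so that $Z^*_{i,j,k}>0$, and call a triangle *flipped* if $Z_{i,j,k}<0$. An *isosceles* triangle always means $d^*_{ik}=d^*_{jk}$, and $\theta$ is its angle at agent $k$.

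The control law of [3], [5], [6] is $u_k=-\partial V_k/\partial p_k$, where $V_1=0$, $V_2=\frac14(d_{12}^2-d_{12}^{*2})^2$ and, with $K>0$,
$$V_k=\tfrac14(d_{ik}^2-d_{ik}^{*2})^2+\tfrac14(d_{jk}^2-d_{jk}^{*2})^2+\tfrac K2(Z_{i,j,k}-Z_{i,j,k}^*)^2\qquad(k\ge3).$$

We assume that an arbitrary subset of the agents $2,\dots,n$ is *stalled*, which means $u_k\equiv0$. The others are *working*: they apply the above law and are not told about the faults. The absolute and relative errors of an edge are measured by
$$e_{ij}:=|d_{ij}-d_{ij}^*|,\qquad D_{ij}:=\max\{(d_{ij}/d_{ij}^*)^2,\ (d_{ij}^*/d_{ij})^2\}-1 .$$

The problem is to find gains for which the formation converges, no working agent ends with a flipped triangle, and the errors fade away from the stalled agents.

## III. PROPOSED GAIN CONDITIONS

We first study one follower over a base of the wrong length. The results are then combined along the hierarchy.

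### A. Analysis for a three-agent case

Let the desired triangle have the vertices $(-c,0)$, $(c,0)$, $(a,b)$ with $b,c>0$. Pin agents $i$ and $j$ at $(-h,0)$ and $(h,0)$, where $h>0$ is arbitrary, and write $p_k=(x,y)$. The case studied in [3]–[6] is $h=c$. Put
$$\kappa:=K/4,\qquad L^2:=a^2+b^2+c^2 .$$
Then $V:=V_k$ takes the form
$$V=\tfrac12(x^2+y^2+h^2-L^2)^2+2(hx-ca)^2+2\kappa(hy-cb)^2. \tag{1}$$
Define $\nu$ by
$$L^2=x^2+y^2+(1+2\nu)h^2. \tag{2}$$
The equilibrium equations and the Hessian are
$$(1-\nu)hx=ca,\qquad(\kappa-\nu)hy=\kappa cb, \tag{3}$$
$$H=4h^2\,\mathrm{diag}(1-\nu,\ \kappa-\nu)+4p_kp_k^T. \tag{4}$$

We classify the equilibria by the multiplier $\nu$, a device borrowed from the analysis of trust region problems [8], [9]. Let
$$\psi(\nu):=\frac{c^2a^2}{(1-\nu)^2}+\frac{\kappa^2c^2b^2}{(\kappa-\nu)^2},\qquad g(\nu):=\psi(\nu)+(1+2\nu)h^4-L^2h^2,$$
where the first term of $\psi$ is omitted if $a=0$. Since $b>0$, no equilibrium has $\nu=\kappa$ or $y=0$. By (2) and (3), the equilibria with $\nu\ne1$ correspond one-to-one to the zeros $\nu\neq1$ of $g$. At such a point, $g'=2h^2x^2/(1-\nu)+2h^2y^2/(\kappa-\nu)+2h^4$, and hence
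$$\det H=8(1-\nu)(\kappa-\nu)g'(\nu). \tag{5}$$

**Lemma 1:** For all $h,K>0$, the following hold.

(a) There are finitely many equilibria.

(b) $V$ has a global minimizer, and every global minimizer has $y>0$ and $\nu<\kappa$.

(c) An equilibrium with $\nu\le\min(1,\kappa)$ is a global minimizer. If the inequality is strict, it is the only one and $H$ is positive definite.

(d) At an equilibrium with $\nu>\max(1,\kappa)$, $H$ has a negative eigenvalue.

**Proof.** (a) The function $g$ is rational and not identically zero. At most two equilibria have $\nu=1$, because (3) and (2) then determine $y$ and $x^2$.

(b) $V$ is radially unbounded. If $y<0$, replacing $y$ by $-y$ lowers (1). Hence a global minimizer has $y>0$, and (3) gives $\nu<\kappa$.

(c) Expanding (1) about an equilibrium $(x,y)$ gives
$$V(x',y')-V(x,y)=\tfrac12(x'^2+y'^2-x^2-y^2)^2+2h^2\big[(1-\nu)(x'-x)^2+(\kappa-\nu)(y'-y)^2\big].$$
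The claim follows from this and (4).

(d) Evaluate (4) on a nonzero vector orthogonal to $p_k$. **(QED)**

We call $K$ *robust* for the triangle if, for every $h>0$, exactly one equilibrium has a positive semidefinite Hessian, and that Hessian is positive definite. This equilibrium must be the global minimizer, so it is not flipped.

**Theorem 1:** The gain $K=4$ is robust for every triangle. A gain $K\ne4$ is robust if and only if
$$\inf_{\nu\in I}\Phi(\nu)>L^4,\qquad\Phi(\nu):=4(1+2\nu)\psi(\nu), \tag{6}$$
where $I$ is the open interval between $1$ and $\kappa$. For an isosceles triangle, $K$ is robust if and only if
$$|K-4|<\sqrt3\,K\sin\theta. \tag{7}$$

**Proof.** **(i)** First we show sufficiency. Suppose that an equilibrium has $\nu$ in the closed interval between $1$ and $\kappa$. Since $\nu\ne\kappa$, this is impossible for $K=4$. For $K\ne4$, note that $\nu=1$ forces $a=0$, in which case $\Phi$ is continuous at $1$. By (2) and (3),
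$$L^4\ge4(1+2\nu)h^2(x^2+y^2)\ge\Phi(\nu),$$
which contradicts (6). So each equilibrium has $\nu<\min(1,\kappa)$ or $\nu>\max(1,\kappa)$, and Lemma 1 shows that $K$ is robust.

**(ii)** Next, suppose that $a\ne0$ and (6) fails. Since $\Phi\to\infty$ at both ends of $I$, some $\nu_0\in I$ has $\Phi(\nu_0)\le L^4$. The choice $h^2=L^2/(2+4\nu_0)$ gives $g(\nu_0)\le0$.

As $g\to\infty$ at the left end of $I$, its least zero in $I$ satisfies $g'\le0$. At the corresponding equilibrium, $\det H\ge0$ by (5), and one diagonal entry of (4) is positive. Hence $H$ is positive semidefinite. By (3), either $y<0$ or $ax<0$, so a reflection in one axis lowers $V$. This equilibrium is therefore different from the global minimizer, and $K$ is not robust.

**(iii)** Finally, let $a=0$ and $K\neq4$. On $I$, the function $\Phi$ decreases if $\kappa<1$ and increases if $\kappa>1$. Since $\sin\theta=2bc/L^2$, its infimum is
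$$\Phi(1)=\frac{3L^4\kappa^2\sin^2\theta}{(\kappa-1)^2}.$$
Thus (6) is equivalent to (7). Suppose that it fails, and take $h^2=L^2/6$, so that $g(1)\le0$.

If $\kappa<1$, the least zero of $g$ in $(\kappa,1]$ has $g'\le0$ and gives an equilibrium with $x=0$ and $y<0$. There $H$ is diagonal, with
$$H_{11}=4h^2(1-\nu)\ge0,\qquad H_{22}=2(\kappa-\nu)g'(\nu)/h^2\ge0 .$$
Since this point is not the global minimizer, $K$ is not robust.

If $\kappa>1$, the points
$$y=\frac{\kappa cb}{(\kappa-1)h},\qquad x=\pm\sqrt{L^2-3h^2-y^2} \tag{8}$$
are real because $g(1)\le0$. They are equilibria with $\nu=1$, and hence global minimizers. Either they are distinct, or $x=0$ and $H_{11}=0$. In both cases $K$ is not robust. **(QED)**

Letting $\theta\to0$ in (7) shows that $4$ is the only gain robust for all triangles. Unlike the condition $K>K_*$, condition (7) bounds the gain from above when $\sin\theta<1/\sqrt3$.

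For isosceles triangles, every robust gain also contracts the relative error.

**Lemma 2:** For an isosceles triangle satisfying (7), the minimizer obeys
$$D_{ik}=D_{jk}\le\rho D_{ij},\qquad\rho:=\tfrac12(1+|\cos\theta|)<1 .$$

**Proof.** Uniqueness and symmetry give $x=0$. Put $s=h/c$ and $\beta=c^2/L^2=\sin^2(\theta/2)$, so that $\rho=\max(\beta,1-\beta)$. The equation $\partial V/\partial y=0$ reads
$$2y(y^2+h^2-L^2)+Kh^2(y-b/s)=0 .$$
Since $y>0$, the number $d_{ik}^2=y^2+h^2$ lies between $L^2$ and $b^2/s^2+h^2$. Hence $(d_{ik}/d_{ik}^*)^2$ lies between $1$ and $q:=\beta s^2+(1-\beta)s^{-2}$.

One of $s^2-1$ and $s^{-2}-1$ equals $D_{ij}$, and the other is nonpositive. So $q-1\le\rho D_{ij}$. By convexity, $1/q\le\beta s^{-2}+(1-\beta)s^2$, which likewise gives $1/q-1\le\rho D_{ij}$. **(QED)**

### B. Error contraction for general triangles

For $K\le4$, Lemma 1 shows that the global minimizer is unique. The following is the main result of this paper.

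**Theorem 2:** Let $0<K\le4$. For every desired triangle and every $h>0$, the global minimizer of $V$ satisfies
$$e_{ik}+e_{jk}\le e_{ij}, \tag{9}$$
$$\max(e_{ik},e_{jk})\le\gamma\,e_{ij},\qquad\gamma:=\frac12\Big(1+\frac{|a|}{\sqrt{a^2+\kappa^2b^2}}\Big)<1. \tag{10}$$
For each $K>4$, inequality (9) fails at a global minimizer for some isosceles triangle and some $h$.

**Proof.** By (2) and (3), every equilibrium satisfies
$$d_{ik}^{*2}-d_{ik}^2=2\nu h(h-x),\qquad d_{jk}^{*2}-d_{jk}^2=2\nu h(h+x).$$
So (9) and (10) are trivial if $\nu=0$, and we assume $\nu\ne0$. Put $r=\sqrt{x^2+y^2}$, and note that $e_{ij}=2|h-c|$.

**(i)** Let $K=4$. We first show that the collinear limit is the worst case. By (3), $c(a,b)=(1-\nu)h(x,y)$ with $\nu<1$. With $R=\sqrt{a^2+b^2}$, we therefore have
$$\tau:=\frac xr=\frac aR,\qquad cR=(1-\nu)hr,\qquad R^2+c^2=r^2+h^2+2\nu h^2. \tag{11}$$
For $z\in[-1,1]$, define
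$$A(z)=\sqrt{R^2+c^2-2Rcz},\qquad B(z)=\sqrt{r^2+h^2-2rhz},\qquad f=A-B .$$
Then $e_{jk}=|f(\tau)|$ and $e_{ik}=|f(-\tau)|$. By (11),
$$f(z)\,\big(A(z)+B(z)\big)=2\nu h(h+rz). \tag{12}$$
In particular, $A(1)+B(1)>0$.

Each of $A$ and $B$ is a positive multiple of a function $\sqrt{1-\alpha z}$ with $0<\alpha\le1$. The Taylor series of such a function converges absolutely on $[-1,1]$, and all its coefficients after the constant one are negative. Hence
$$A+B=\big(A(0)+B(0)\big)(1-M),$$
where the power series $M$ has nonnegative coefficients and $M(1)<1$. Inserting $1/(1-M)=\sum_mM^m$ into (12), we see that $\mathrm{sgn}(\nu)f$ is a power series with nonnegative coefficients, convergent on $[-1,1]$.

Let $f_{\rm e}$ and $f_{\rm o}$ be the even and odd parts of this series, and put
$$E:=|f(1)|+|f(-1)|=2\max\{f_{\rm e}(1),f_{\rm o}(1)\}.$$
Since $0\le f_{\rm e}(|\tau|)\le f_{\rm e}(1)$ and $0\le f_{\rm o}(|\tau|)\le|\tau|f_{\rm o}(1)$, we obtain
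$$\begin{aligned}e_{ik}+e_{jk}&=2\max\{f_{\rm e}(|\tau|),f_{\rm o}(|\tau|)\}\le E,\\ \max(e_{ik},e_{jk})&=f_{\rm e}(|\tau|)+f_{\rm o}(|\tau|)\le\tfrac12(1+|\tau|)E.\end{aligned} \tag{13}$$

**(ii)** Still with $K=4$, we show $E\le e_{ij}$. Put $v=r+h$, $w=r-h$, $v_*=R+c$ and $w_*=R-c$. Then
$$E=|v_*-v|+\big||w_*|-|w|\big|,\qquad e_{ij}=|(v_*-v)-(w_*-w)|,$$
and (12) at $z=\mp1$ gives
$$v_*^2-v^2=-2\nu hw,\qquad w_*^2-w^2=2\nu hv\ne0 .$$

**(ii-a)** If $ww_*\ge0$, then
$$(v_*-v)(w_*-w)=-\frac{4\nu^2h^2vw}{(v_*+v)(w_*+w)}\le0 .$$
Hence $e_{ij}=|v_*-v|+|w_*-w|=E$.

**(ii-b)** If $ww_*<0$ and $\nu<0$, then $v_*-v$ has the sign of $w$, and $w_*-w$ has the opposite sign. Hence $e_{ij}=|v_*-v|+|w_*|+|w|\ge E$.

**(ii-c)** If $ww_*<0$ and $0<\nu<1$, then $|w_*|>|w|$. Also $v>h$, and $v_*>h$ by (11). Thus $|v_*-v|=2\nu h|w|/(v_*+v)\le|w|$, and
$$e_{ij}\ge|w_*|+|w|-|v_*-v|\ge|w_*|-|w|+|v_*-v|=E .$$

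Together with (13), this proves (9) and (10) for $K=4$.

**(iii)** Let $K<4$, so that $\nu<\kappa<1$. We reduce this case to $K=4$ by changing the desired base while keeping the desired legs. Let
$$G(z):=z^2-L^2z+(1-\nu)^2h^2r^2 .$$
From (2) and (3),
$$G(h^2)=-\nu h^2\big[2h^2+(2-\nu)r^2\big],\qquad G(c^2)=h^2y^2\big[(1-\nu)^2-(1-\nu/\kappa)^2\big].$$
These have the signs of $-\nu$ and $\nu$, respectively. Hence $G(\tilde c^2)=0$ for some $\tilde c$ between $h$ and $c$.

Set $(\tilde a,\tilde b)=(1-\nu)h(x,y)/\tilde c$. Then $\tilde a^2+\tilde b^2+\tilde c^2=L^2$ and $\tilde c\tilde a=ca$, so the triangle with parameters $(\tilde a,\tilde b,\tilde c)$ has the legs $d_{ik}^*$ and $d_{jk}^*$. By (3) and Lemma 1(c), $(x,y)$ is the minimizer for this triangle with gain $4$. Steps (i) and (ii), together with $2|h-\tilde c|\le e_{ij}$, give (9) and
$$\max(e_{ik},e_{jk})\le\tfrac12(1+|x|/r)\,e_{ij}.$$
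This implies (10), because (3) yields
$$\frac{|x|}{y}=\frac{|a|}{\kappa b}\cdot\frac{\kappa-\nu}{1-\nu}\le\frac{|a|}{\kappa b}.$$

**(iv)** Let $K>4$ and $\lambda=\kappa/(\kappa-1)>1$. Take $a=0$, $c=1$ and $h=\lambda^2$. For large $b$, the points (8) are real and are global minimizers, with $y=b/\lambda$. As $b\to\infty$,
$$e_{ik}+e_{jk}\ge|d_{ik}-d_{jk}|=\frac{4h|x|}{d_{ik}+d_{jk}}\ \longrightarrow\ 2\lambda\sqrt{\lambda^2-1}.$$
The limit exceeds $e_{ij}=2(\lambda^2-1)$, so (9) fails for large $b$. **(QED)**

### C. Hierarchical control with stalled agents

Call an edge *faulty* if its higher-numbered endpoint is stalled. Starting from any edge $\ell$, pass repeatedly to the base of the higher-numbered endpoint, until a faulty edge or the edge $(1,2)$ is reached. If a faulty edge $\ell_0$ is reached after $m\ge0$ steps, we say that $\ell$ lies *$m$ layers below* $\ell_0$. Otherwise, $\ell$ is *unaffected*.

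From now on, $\gamma$ and $\rho$ denote the largest values of the constants in Theorem 2 and Lemma 2 over the triangles of the working agents.

**Theorem 3:** Let any set of agents be stalled, and let $K$ be robust for the triangle of every working agent $k\ge3$ (for instance, $K=4$). Then the formation converges exponentially from almost every initial state in $\mathbf R^{2n}$. The limit depends only on $p_1(0)$, $p_2(0)$ and the positions of the stalled agents, and it has the following properties.

(a) No working agent has a flipped triangle, and every unaffected edge has its desired length.

(b) If $K\le4$, an edge $\ell$ lying $m$ layers below $\ell_0$ satisfies $e_\ell\le\gamma^me_{\ell_0}$. If, in addition, the desired triangles do not overlap, then
$$\sum_{\ell\in\mathcal E}e_\ell^2\le\frac{2}{1-\gamma}\sum_{\ell_0\ \text{faulty}}e_{\ell_0}^2. \tag{14}$$

(c) If the triangles of the working agents are isosceles, an edge $\ell$ lying $m$ layers below $\ell_0$ satisfies $D_\ell\le\rho^mD_{\ell_0}$, whether or not $K\le4$.

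**Proof.** We use the following result [10, Theorem 2]. Let $T:\mathbf R^N\to\mathbf R^N$ be a $C^1$ map whose Jacobian is everywhere invertible. Then the points whose iterates converge to some fixed point at which the Jacobian has an eigenvalue of modulus greater than one form a null set.

**(i)** All trajectories are bounded. This is clear for agents 1 and 2 and for the stalled agents. If the neighbors of a working agent $k\ge3$ are bounded, then $p_k^T\dot p_k=-2\|p_k\|^4+O(1+\|p_k\|^3)$, so $p_k$ is bounded too. Thus the time-one map of the first $k$ agents is defined on all of $\mathbf R^{2k}$ and has an invertible Jacobian.

**(ii)** We prove the following by induction on $k$. From almost every initial state, the first $k$ agents converge exponentially, every edge among them has a positive limit length, and every working agent tends to a global minimizer of its potential.

For $k=2$, exclude $p_1(0)=p_2(0)$. If agent 2 works, then $p_2-p_1$ keeps its direction and $q=d_{12}^2$ obeys $\dot q=-2q(q-d_{12}^{*2})$, which gives the claim. If an agent $k\ge3$ is stalled, it suffices to exclude the null set where it sits at the limit of one of its two neighbors.

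Let agent $k\ge3$ be working, and let $\bar V$ be its potential with the neighbors at their limits. Then $\dot p_k=-\nabla\bar V(p_k)+\delta(t)$, where $\delta$ decays exponentially. So
$$\frac{d}{dt}\bar V\le-\tfrac12\|\nabla\bar V\|^2+\tfrac12\|\delta\|^2 .$$
Thus $\|\nabla\bar V\|^2$ is integrable. It is uniformly continuous in time, so it tends to zero. By Lemma 1(a), $p_k$ converges to a single equilibrium of $\bar V$.

If this equilibrium is not the minimizer, robustness implies that its Hessian $H$ has a negative eigenvalue. The Jacobian of the $k$-agent vector field is block triangular with last diagonal block $-H$. By the quoted result, this case occurs only for a null set of initial states.

At the minimizer, $H$ is positive definite, so the convergence is exponential. Also $y>0$, so both legs have positive length. This completes the induction.

**(iii)** For $k\ge3$ the minimizer is unique, so the limit depends only on the stated data. A correct base gives the minimum value $V=0$, and hence correct legs. Together with $y>0$, this proves (a). Iterating (10) and Lemma 2 proves the first part of (b), and (c).

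If the desired triangles do not overlap, then $(1,2)$ is the base of at most two agents, and every other edge is the base of at most one. Multiplying (9) and (10) gives $e_{ik}^2+e_{jk}^2\le\gamma e_{ij}^2$. So the squared errors of all edges $m$ layers below $\ell_0$ add up to at most $2\gamma^me_{\ell_0}^2$. Summing over $m$ and $\ell_0$ yields (14). **(QED)**

The constant in (14) depends only on $K$ and the triangle shapes, although the number of affected edges may double in each layer. For isosceles triangles it equals $4$.

The next result shows that a fault can spread through every layer, at low gain and at high gain.

**Theorem 4:** Let all triangles be isosceles with the same apex angle $\theta$, put $\beta=\sin^2(\theta/2)$, and let only agent 2 be stalled, at distance $s\,d_{12}^*$ from agent 1.

(a) Suppose that
$$\theta\le\frac\pi2,\qquad K<\frac{2}{1+\beta},\qquad s^2=\frac{2-K\beta}{2+K\beta}.$$
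Then, for every $n$ and every hierarchy, the mirror image of the desired formation, scaled by $s$, is an exponentially stable equilibrium of agents $3,\dots,n$. If $\theta=\pi/3$, an exponentially stable equilibrium with all triangles flipped exists for all stall distances in an open interval independent of $n$.

(b) For every $K>4$, there exist $\theta$ with $K>K_*$ and $s\in(1/3,2/5)$ with the following property. For every $n$, if the base of each agent $k\ge4$ is a leg of agent $k-1$, then agents $3,\dots,n$ have an exponentially stable equilibrium in which every base has $s$ times its desired length.

**Proof.** The Jacobian is block triangular, so it suffices to show that each follower is at an equilibrium with a positive definite Hessian.

(a) Take $h=sc$ and $p_k=(0,-sb)$. Then (2) gives
$$\nu=\frac{K}{2-K\beta}=\kappa(1+s^{-2}),$$
so (3) holds. The bound on $K$ means $\nu<1$, and hence $H_{11}>0$. Since $\beta\le1/2$, it also gives $K\beta<2/3$ and $s^2>1/2$. Therefore
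$$H_{22}=L^2\big[4s^2(1-\beta)-K\beta\big]>0,$$
while $H_{12}=0$. Both legs have $s$ times their desired length, so the same calculation applies to the next layer.

By the implicit function theorem, this flipped stable equilibrium persists on the line $x=0$ for base ratios near $s$. The leg ratio is then a smooth function $F$ of the base ratio, with $F(s)=s$. Since (1) is homogeneous in the lengths, $F$ is the same for all triangles. For $\theta=\pi/3$, implicit differentiation of $\partial V/\partial y=0$ gives
$$F'(s)=-\frac{K(2+3s^2)}{2(12s^2-K)} .$$
Here $K<8/5$ and $s^2>2/3$, so $|F'(s)|<1/2$. Thus $F$ maps a small open interval around $s$ into itself, which proves the last claim of (a).

(b) Normalize $L=1$, and take $h=sc$ and the point (8) with $x>0$. As $b\to0$, the difference $d_{jk}-s$ converges to $\sqrt{1-3s^2}-2s$, uniformly for $s\in[1/3,2/5]$. This limit is positive at $1/3$ and negative at $2/5$. Hence, for small $b$, we have $K>K_*$ and $d_{jk}=s$ for some $s\in(1/3,2/5)$.

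At this point, $H_{11}=4x^2>0$ and $\det H=16h^2(\kappa-1)x^2>0$. Changing the sign of $x$ exchanges the legs. So we can always arrange that the next base has ratio $s$, and repeat the construction. **(QED)**

For equilateral triangles, (7) reduces to $K>8/5$, and Theorem 4(a) applies for all $K<8/5$. Hence $8/5$ is the exact threshold for containing a fault, and it exceeds the threshold $K_*=3/2$ of [3], [6]. We make no claim about the trajectories at $K=8/5$ itself.

## IV. EXAMPLE

Consider the eight-agent formation simulated in [6]. It consists of right isosceles triangles, with $d_{12}^*=6$, four edges of length $3\sqrt2$ one layer below, and eight edges of length $3$ two layers below. Here $K_*=1/2$, whereas (7) requires $K>2\sqrt3-2\approx1.46$. Let agent 2 stall at distance $6\sqrt{3/5}\approx4.648$ from agent 1.

The gain $K=1$ is twice $K_*$. Nevertheless, Theorem 4(a) shows that the state in which all six triangles are flipped and all thirteen edges are about $22.5\%$ too short is exponentially stable.

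For $K=4$, the only stable equilibrium has no flipped triangle. By (2) and (3), the height of each triangle is the positive root of $y^3+(3h^2-L^2)y=2hbc$. Solving this equation layer by layer gives the following rounded errors.

| Layers below the fault | Error for $K=1$ (mirrored state) | Error for $K=4$ |
|---|---|---|
| 0 | 1.352 | 1.352 |
| 1 | 0.956 | 0.079 |
| 2 | 0.676 | 0.0005 |

## V. CONCLUSIONS

We have characterized the gains for which an area-constrained follower keeps a single nondegenerate stable equilibrium, with all others linearly unstable, over a base of any nonzero length. With $K=4$ and arbitrary nondegenerate triangles, almost every trajectory ends in a state where no working agent has a flipped triangle and the errors caused by stalled agents decay geometrically along the hierarchy. A gain chosen only for global convergence need not have this property: for equilateral formations with $3/2<K<8/5$, one stalled agent can keep every triangle flipped.
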